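# The worst-case cost of bandwidth vector selection in kernel regression on vector and function spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise estimation of a bounded regression function of $q\ge2$ regressors, each in a separable metric space, with no restriction on their joint distribution. The Hölder exponents, one for each regressor, are unknown numbers in $[\beta_0,1]$, where $0<\beta_0<1$. Sampling is i.i.d., the errors are sub-Gaussian with known scale, and accuracy is measured at a confidence level between $1-1/\log n$ and $1-1/n$. We construct a data-driven bandwidth vector for the Nadaraya–Watson estimator. Outside a set of evaluation points of any fixed small probability, and for all exponents at once, its error exceeds the minimax error for known exponents by at most a constant times $(\log n/\log\log n)^{q-1/2}$. This order is exact: with Gaussian errors and suitable distributions on $[0,1]^q$, no estimator does better. An integral test determines the worst-case cost at almost every point of a fixed distribution.

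## 1 Introduction

Our subject is estimation of $m(x)$ at a given point in the model

$$Y=m(X)+u,\qquad E(u|X)=0, \tag{1}$$

where $X=(X^1,\dots,X^q)$ lies in a product $\Xi=\Xi_1\times\dots\times\Xi_q$ of spaces with distances $d_1,\dots,d_q$. A component can be a scalar, a curve or a network.

Kankanala, Schafgans and Zinde-Walsh (2023) and Schafgans and Zinde-Walsh (2026) show that the Nadaraya–Watson (NW) estimator needs no density in this setting. Its variance is governed by the probability of the small cube

$$C(x,h)=\{y:\ d_l(x^l,y^l)\le h^l,\ l=1,\dots,q\}.$$

They also argue that regressors of different kinds need separate bandwidths, and the second paper justifies cross-validation for some singular distributions carried by affine subspaces. We ask how well the vector $h$ can be chosen at a point when the distribution $P_X$ is arbitrary.

Three cases should be distinguished.

(*i*) With one bandwidth the windows are nested, and the method of Lepski (1990) applies. Pointwise selection rules are available for degenerate designs (Gaïffas, 2005), metric spaces (Kpotufe and Garg, 2013) and functional regressors (Chagny and Roche, 2016).

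(*ii*) With a bandwidth vector, two windows need not be nested and are compared through an auxiliary estimator. Kerkyacharian, Lepski and Picard (2001) and Goldenshluger and Lepski (2008) do this in the white noise model; the latter rule rests on commutativity of the smoothing operators. Chichignoud and Lederer (2014) allow degenerate designs with one bandwidth, but their anisotropic result requires a uniform design.

(*iii*) With a bandwidth vector and an arbitrary $P_X$, the smoothing operators need not commute.

In cases (*i*) and (*ii*), adaptation typically replaces $n$ by $n/\log n$. An error bound at confidence level $1-1/n$ involves the same replacement even when smoothness is known. We show that case (*iii*) carries a further cost, and we determine its order. Items A–C list the results, which hold under the assumptions of Section 2.

**A** For any $N$ bandwidth vectors that form $w$ nested families, we give a selection rule with a pointwise oracle inequality. The variance is inflated by a factor of order $Nw/\eta$, outside a set of points of probability $\eta$. No density, doubling condition or knowledge of $P_X$ is needed, and the kernel may vanish on the boundary of its support.

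**B** For $q\ge2$ and Hölder exponents in $[\beta_0,1]$, the worst-case cost of adaptation, outside a set of fixed small probability, has exact order

$$L_n=\left(\frac{\log n}{\log\log n}\right)^{q-1/2}. \tag{2}$$

The upper bound holds in every product of separable metric spaces. The lower bound holds already in $R^q$, even for estimators that know $P_X$.

**C** For a fixed distribution, the cost at almost every point is $O(L_n(\log\log n)^{\gamma})$ for every $\gamma>1/2$. This fails for $\gamma=1/2$.

Cai and Low (2005) and Juditsky and Nemirovski (2020) reduce estimation over several convex classes to problems about pairs of classes. Here the difficulty is to evaluate those problems for an arbitrary design and to count the points at which some pair is hard. We use the comparison scheme of Goldenshluger and Lepski, with auxiliary estimators built from flows in a graph whose edges come from the observations.

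Section 2 gives the framework and the selection rule, Section 3 the results, and Section 4 concludes. Appendix A states the technical results, and Appendices B and C give the proofs.

## 2 The set-up

Each $(\Xi_l,d_l)$ is a separable metric space; distinct points may be at distance zero. The distribution $P_X$ is any Borel probability measure on $\Xi$. Bandwidth vectors belong to $(0,\infty]^q$ and are ordered componentwise. A *chain* is a totally ordered set of them.

### 2.1 The kernel and the NW estimator

**Assumption 1** *The kernel $K:[0,\infty)^q\to[0,1]$ is measurable, vanishes outside $[0,1]^q$, and is at least $\kappa>0$ on $[0,1/4]^q$.*

Products of uniform, Epanechnikov or quartic kernels qualify after rescaling. With $0/0=0$, the NW estimator is

$$\widehat m_h(x)=\frac{\sum_iK_iY_i}{\sum_iK_i},\qquad K_i=K\left(\frac{d_1(x^1,X_i^1)}{h^1},\dots,\frac{d_q(x^q,X_i^q)}{h^q}\right).$$

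When the denominator is positive, its bias given the regressors is at most

$$\omega(m,h)=\sup\{|m(y)-m(y')|:\ y\in\Xi,\ y'\in C(y,h)\}.$$

### 2.2 Assumptions and the benchmark

**Assumption 2** *The pairs $(X_i,u_i)$ are i.i.d. with $E(e^{tu}|X)\le e^{t^2/2}$ for all real $t$. The function $m$ is measurable and $|m|\le1$.*

"Gaussian errors" means that $u\sim N(0,1)$ is independent of $X$.

For $\beta\in(0,1]^q$ define the distance $\rho_\beta(y,y')=\max_ld_l(y^l,y'^l)^{\beta_l}$ and the anisotropic Hölder class

$$\mathcal H(\beta)=\{m:\ |m|\le1,\ |m(y)-m(y')|\le\rho_\beta(y,y')\text{ for all }y,y'\}.$$

The error that an estimator $\widetilde m$ guarantees at level $1-\alpha$ is

$$Q_n(\widetilde m;x,\beta)=\inf\Big\{t\ge0:\ \sup_{m\in\mathcal H(\beta)}\Pr(|\widetilde m(x)-m(x)|>t)\le\alpha\Big\}.$$

Write $\delta^{1/\beta}=(\delta^{1/\beta_1},\dots,\delta^{1/\beta_q})$ and

$$r_n(x,\beta)=1\wedge\inf\{\delta>0:\ n\delta^2P_X(C(x,\delta^{1/\beta}))\ge\log(1/\alpha)\}.$$

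A standard argument shows that this is the minimax error when $\beta$ is known.

**Lemma 1** *With Gaussian errors and $\alpha<1/16$, for every $P_X$, $x$ and $\beta$,*

$$r_n(x,\beta)/2\le\inf_{\widetilde m}Q_n(\widetilde m;x,\beta)\le8r_n(x,\beta).$$

Fix $\beta_0\in(0,1)$. The *cost of adaptation* of $\widetilde m$ at $x$ is

$$\Lambda_n(\widetilde m;x)=\sup_{\beta\in[\beta_0,1]^q}\frac{Q_n(\widetilde m;x,\beta)}{r_n(x,\beta)}.$$

### 2.3 The auxiliary estimators

Take points $y_0=x,y_1,\dots,y_M$ with $M\ge2$, and let $\mathbf 1_0,\dots,\mathbf 1_M$ be the unit vectors of $R^{M+1}$. An *$h$-difference* is a vector $\mathbf 1_i-\mathbf 1_k$ with $y_k\in C(y_i,h)$. Put $C_1=2+2C_0$, where $C_0$ is the absolute constant of Lemma A.1.

**Definition 1** *A vector $a\in R^M$ is an $(h,g)$-stencil at $x$ if $\|a\|_2\le C_1$ and $(1,-a)$ is a linear combination of $h$-differences and also a linear combination of $g$-differences. In each combination the absolute values of the coefficients must sum to at most $C_1(\log M)^{5/4}$.*

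For example, if $x,y_1,y_2,y_3,x$ is a cycle whose steps are alternately within $h$ and within $g$, then $(1,-1,1)$ is a stencil. Finding a stencil is a convex problem that depends only on which pairs of points are within $h$ and within $g$. By definition,

$$\Big|m(x)-\sum_ia_im(y_i)\Big|\le C_1(\log M)^{5/4}\min\{\omega(m,h),\omega(m,g)\}. \tag{3}$$

The bias is therefore small if either bandwidth vector suits $m$.

For each $M\in\{2,4,8,\dots\}$ with $M\le n$, split the sample into $\lfloor n/M\rfloor$ consecutive blocks of size $M$. For an unordered pair $h,g$, possibly equal, choose the $M$ for which the number $J_{hg}$ of blocks admitting an $(h,g)$-stencil at $x$ is largest. Pick one stencil in each such block, using the regressors only. Let $\widehat m_{hg}$ be the average of $\sum_ia_iY_i$ over these blocks, or zero if there are none.

### 2.4 The selection rule

Let $H$ be a set of $N$ bandwidth vectors, and let $n_h$ count the observations in $C(x,h/4)$. With $1/0=\infty$, put

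$$\ell=\log(8N^2/\alpha),\qquad v_h=\sqrt{\frac{2\ell}{\kappa n_h}},\qquad v_{hg}=C_1\sqrt{\frac{2\ell}{J_{hg}}},$$

$$s_h=v_h\vee\max\{v_{hg}:\ g\in H,\ n_g\ge n_h\}.$$

Select a vector $\widehat h\in H$ that minimizes

$$\mathrm{crit}(h)=s_h+\max_{g\in H}\big(|\widehat m_h-\widehat m_{hg}|-v_h-v_{hg}\big)_+. \tag{4}$$

The final estimator $\widehat m(x)$ is $\widehat m_{\widehat h}(x)$ truncated to $[-1,1]$.

## 3 The cost of adaptation

### 3.1 An oracle inequality in product space

**Theorem 1** *Suppose that Assumptions 1 and 2 hold, that $H$ is a union of $w$ chains, and that $0<\eta<1$. There is a Borel set $E$, depending only on $P_X$, $H$, $w$ and $\eta$, with $P_X(E)\le\eta$ and the following property. For every $x\notin E$, $n\ge2$, $\alpha\in(0,1)$ and $m$, with probability at least $1-\alpha$,*

$$|\widehat m(x)-m(x)|\le C\min_{h\in H}\left\{(\log n)^{5/4}\omega(m,h)+\sqrt{\frac{Nw}{\eta}\cdot\frac{\log(8N^2/\alpha)}{nP_X(C(x,h/4))}}\right\}.$$

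*The constant $C$ depends only on $\kappa$.*

The rule does not use $\eta$. A union bound over pairs of bandwidth vectors would give $N^2$ in place of $Nw$. The smaller factor is what yields the exact order below.

### 3.2 The exact order

Set $k=\lceil\log_2\log n\rceil$, $\varrho=2^{k/8}$ and $R_k=\lceil2^k/(\beta_0\log\varrho)\rceil$. From now on $\widehat m$ uses the grid

$$H_n=\{4\varrho^{-a}:\ a=0,\dots,R_k\}^q. \tag{5}$$

**Theorem 2** *Let $q\ge2$ and $1/n\le\alpha\le1/\log n$. There are positive constants $c,C,n_0$, depending only on $q,\beta_0,\kappa$, such that the following hold for $n\ge n_0$.*

*(a) Under Assumptions 1 and 2, for every $\Xi$, every $P_X$ and every $\eta\in(0,1/2]$,*

$$\Lambda_n(\widehat m;x)\le CL_n/\sqrt\eta$$

*for all $x$ outside a set of $P_X$-probability at most $\eta$.*

*(b) With Gaussian errors, for every $\eta\in[1/\log n,1/2]$ there is a distribution $P_X$ on $[0,1]^q$, depending on $n$ and $\eta$, and a set of $P_X$-probability $\eta$ on which every estimator satisfies*

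$$\Lambda_n(\widetilde m;x)\ge cL_n/\sqrt\eta.$$

### 3.3 A fixed distribution

**Theorem 3** *Let $q\ge2$ and $1/n\le\alpha=\alpha_n\le1/\log n$. Let $\psi\ge2$ be non-decreasing, and put*

$$I(\psi)=\int_3^\infty\frac{dt}{t\log t\ \psi(t)^2}.$$

*(a) If $I(\psi)<\infty$, then under Assumptions 1 and 2, for every $\Xi$ and $P_X$, we have $\Lambda_n(\widehat m;x)=O(L_n\psi(n))$ at $P_X$-almost every $x$.*

*(b) If $I(\psi)=\infty$ and the errors are Gaussian, there is a singular distribution $P_X$ on $[0,1]^q$ without mass points such that, at $P_X$-almost every $x$, every sequence of estimators satisfies*

$$\limsup_{n\to\infty}\frac{\Lambda_n(\widetilde m;x)}{L_n\psi(n)}=\infty.$$

**Remarks.**

1. Suppose that $P_X(C(x,h))\asymp\prod_l(h^l)^{s_l}$ for small $h$, as for products of Ahlfors-regular measures. For $\alpha=1/n$ the benchmark is then $(\log n/n)^{1/(2+\sum_ls_l/\beta_l)}$. The faster rates produced by singularity thus survive bandwidth selection, up to logarithms, at almost every point.

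2. For $\alpha=1/n$, Theorem 2(a) also bounds the mean squared error by a constant times $L_n^2r_n(x,\beta)^2/\eta$, since $|\widehat m-m|\le2$.

3. For fixed $\alpha<1/16$ the proofs give the same lower bound, and an upper bound larger by $\sqrt{\log\log n}$. The power $q-1/2$ of $\log n$ is unchanged.

4. Adding $\infty$ to each coordinate of (5) does not change the order of $Nw$. The upper bounds then also cover classes in which unknown regressors are irrelevant.

5. The cost is uniform over $\beta$. The unfavourable exponents in the lower bounds may vary with $n$ and $x$.

## 4 Conclusions

For Hölder exponents in $[\beta_0,1]$, the small cube probability determines the attainable accuracy at most points even when the exponents and the distribution are unknown. Separate bandwidths have an unavoidable worst-case cost, which grows by a factor $\log n/\log\log n$ with each further regressor. That cost is the same for scalar and functional regressors. We do not determine it for smoothness above one, and we do not claim that the mean squared error bound in Remark 2 is sharp.

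## A The general technical results

The first lemma concerns an ordered list of oriented edges, with loops and repetitions allowed. The incidence vector $\iota_k$ of edge $k$ is the indicator of its initial vertex minus that of its terminal vertex.

**Lemma A.1** *There is an absolute constant $C_0$ such that, in any list of edges on $V\ge2$ vertices, all but at most $40V$ indices $k$ admit a representation*

$$\iota_k=\sum_{i<k}c_i\iota_i,\qquad\|c\|_2\le C_0,\qquad\|c\|_1\le C_0(\log V)^{5/4}.$$

A bound on $\|c\|_1$ alone follows from greedy spanners (Althöfer et al., 1993). Schild, Rao and Srivastava (2018) bound the average $\ell_1$ norm of electrical flows in an unordered graph by $O(\log^2V)$. We need both norms, and only earlier edges may be used. The proof combines the extraction of a weak expander, as in Komlós and Szemerédi (1996), with an isoperimetric resistance bound of the kind in Benjamini and Kozma (2005).

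Write $p_h(y)=P_X(C(y,h/4))$.

**Lemma A.2** *For each $h$ and $j\ge1$, the set $\{y:p_h(y)\ge2^{-j}\}$ can be partitioned into $V_j(h)\le2^j$ classes, called $h$-cells, so that points in the same cell are within $h$ of each other and $\sum_j2^{-j}V_j(h)\le2$.*

The next lemma is the main counting step.

**Lemma A.3** *Let $H$ be a union of $w$ chains and let $2\le2^j\le M$. Among points $y_0,\dots,y_M$, suppose that some indices $k$ are marked with pairs $(h_k,g_k)\in H^2$ such that $p_{h_k}(y_k)\ge2^{-j}$ and $p_{g_k}(y_k)\ge2^{-j}$. For all but at most $41w\sum_{h\in H}V_j(h)$ marked indices $k$, the other $M$ points admit an $(h_k,g_k)$-stencil at $y_k$.*

The last lemma supplies the unfavourable distributions. Distances in it are in the maximum norm.

**Lemma A.4** *Let $q\ge2$ and $\varepsilon=(1-\beta_0)/6$. There is $c>0$ such that the following holds for all large $n$ and all $\eta\in[1/\log n,1/2]$. There is a distribution $\mu$ on a finite set $F\subset[0,n^{-1/2}]^q$, and a set $F_0\subset F$ with $\mu(F_0)=\eta$, with two properties.*

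*(a) The points of $F$ have mass at least $1/n$ and are at least $1/n$ apart.*

*(b) Let $X=\xi'+\xi+\xi''$ with independent terms, where $\xi\sim\mu$ and $\|\xi''\|_\infty\le n^{-2}$. Suppose that $\xi'$ takes finitely many values, at least $n^{-\varepsilon}$ apart and each of probability at least $n^{-\varepsilon}$. Let $x=x'+y+x''$, where $x'$ is a value of $\xi'$, $y\in F_0$ and $\|x''\|_\infty\le n^{-2}$. With Gaussian errors and $1/n\le\alpha<1/16$, every estimator has $\Lambda_n(\widetilde m;x)\ge cL_n/\sqrt\eta$.*

We use the following two-point bound. Suppose that the errors are Gaussian, $\alpha<1/16$, and $n\int(m_1-m_0)^2dP_X\le\log(1/\alpha)$. Then every estimator satisfies

$$\max_{i=0,1}\Pr{}_{m_i}\big(|\widetilde m(x)-m_i(x)|\ge\tfrac12|m_1(x)-m_0(x)|\big)>\alpha. \tag{A.1}$$

Indeed, the Kullback–Leibler divergence $KL$ between the two samples is at most $\frac12\log(1/\alpha)$. Any test has an error probability of at least $\frac14e^{-KL}\ge\sqrt\alpha/4>\alpha$ (Tsybakov, 2009, Theorem 2.2).

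## B Proofs of general technical results

**Proof of Lemma A.1.** Suppose that $40V$ edges have no such representation, and discard all other edges. None of the retained edges is a loop, since a loop is represented by $c=0$.

*An expanding subgraph.* Let $e(S)$ count the edges inside a vertex set $S$. The function

$$\varphi(v)=2+\frac{\log v}{\log V}-v^{-1/4}$$

is increasing on $[1,V]$, with values in $[1,3]$. Choose a non-empty $W$ that maximizes $D=e(W)/(|W|\varphi(|W|))$. Then $D\ge40/3$. We work in the graph induced on $W$ and write $v=|W|$.

Let $S\subset W$ with $1\le s=|S|\le v/2$. Let $\partial(S)$ count the edges leaving $S$, and let $t(S)=e(S)+\partial(S)$. Maximality gives

$$e(S)\le Ds\varphi(s),\qquad t(S)=e(W)-e(W\setminus S)\ge Ds\varphi(v).$$

Hence $\partial(S)\ge Ds\gamma$, where

$$2\ge\gamma=\varphi(v)-\varphi(s)\ge\frac{\log(v/s)}{\log V}+0.15\,s^{-1/4}.$$

It follows that

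$$\partial(S)\ge2,\qquad\frac{\partial(S)}{t(S)}\ge\frac{\gamma}{3+\gamma}\ge\frac\gamma5,\qquad s\le t(S),\qquad\frac vs\ge\frac{e(W)}{3t(S)}.$$

Let $k$ be the last edge inside $W$, and let $\mathcal E$ be the set of the other edges inside $W$. At least $\partial(S)/2$ edges of $\mathcal E$ leave $S$. Put $J=\lfloor\log_2e(W)\rfloor$. If $2^i\le t(S)<2^{i+1}$, the number of these edges is therefore at least

$$c\,2^i\left\{\frac{\max(1,J-i-3)}{\log V}+2^{-i/4}\right\} \tag{B.1}$$

for an absolute constant $c>0$.

*An inequality for functions on $W$.* For $f:W\to R$ write $\nabla f(e)=\langle f,\iota_e\rangle$. Suppose that $\nabla f=a+a'$ on $\mathcal E$.

Let $f_0$ be a median of $f$. For $f_0\le\theta<\max f$, the set $S_\theta=\{f>\theta\}$ has between $1$ and $v/2$ elements. For $0\le i\le J$, let $I_i$ be the set of these $\theta$ with $2^i\le t(S_\theta)<2^{i+1}$.

The sets $S_\theta$ are nested, so fewer than $2^{i+1}$ edges meet some $S_\theta$ with $\theta\in I_i$. An edge $e$ leaves $S_\theta$ only for $\theta$ in an interval of length $|\nabla f(e)|$. Thus the length $|I_i|$ times (B.1) is at most $2^{(i+1)/2}\|a\|_2+2^{i+1}\|a'\|_\infty$. This gives

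$$|I_i|\le C\,2^{-i/4}\|a\|_2+\frac{C\log V}{\max(1,J-i-3)}\|a'\|_\infty.$$

Sum over $i$, using $J\le\log_2(40V)$ and $\log(2+J)\le C(\log V)^{1/4}$. Then apply the same argument to $-f$. For an absolute constant $C_0$ we obtain

$$|\nabla f(k)|\le\max f-\min f\le C_0\|a\|_2+C_0(\log V)^{5/4}\|a'\|_\infty. \tag{B.2}$$

*Duality.* The infimum of the right side of (B.2) over decompositions $a+a'$ defines a norm on $R^{\mathcal E}$. By (B.2), the linear functional $\nabla f|_{\mathcal E}\mapsto\nabla f(k)$ is well defined and dominated by this norm. A Hahn–Banach extension is a vector $c$ with $\|c\|_2\le C_0$, $\|c\|_1\le C_0(\log V)^{5/4}$ and $\iota_k=\sum_{e\in\mathcal E}c_e\iota_e$. All edges of $\mathcal E$ precede $k$, which is a contradiction. ∎

**Proof of Lemma A.2.** Start with $Z_0=\varnothing$. Let $Z_j\supset Z_{j-1}$ be a maximal subset of $\{p_h\ge2^{-j}\}$ whose cubes $C(z,h/4)$ are disjoint. Then $|Z_j|\le2^j$.

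By maximality, each $y$ with $p_h(y)\ge2^{-j}$ lies in $C(z,h/2)$ for some $z\in Z_j$. Assign $y$ to one such $z$. Points assigned to the same $z$ are within $h$ of each other. Each $z\in\bigcup_jZ_j$ contributes at most $2p_h(z)$ to $\sum_j2^{-j}|Z_j|$, and $\sum_zp_h(z)\le1$. ∎

**Proof of Lemma A.3.** We may take the chains to be disjoint. Fix an ordered pair of chains $H',H''$, and consider only the marked indices with $h_k\in H'$ and $g_k\in H''$.

*Partners.* Group these indices by the value of $g_k$ and the $g_k$-cell of $y_k$. Order each group by increasing $h_k$, breaking ties by index. Declare the first index of each group exceptional. There are at most $\sum_{g\in H''}V_j(g)$ of these.

Every other index $k$ has an immediate predecessor $k'$ in its group. The map $k\mapsto k'$ is injective, and

$$g_{k'}=g_k,\qquad y_{k'}\in C(y_k,g_k),\qquad h_{k'}\le h_k.$$

*One graph for each $h\in H'$.* Its vertices are the $h$-cells. Each index $k$ that has a predecessor and satisfies $h_k=h$ gives an edge from the $h$-cell of $y_k$ to the $h$-cell of $y_{k'}$. The second cell exists because $p_h(y_{k'})\ge p_{h_{k'}}(y_{k'})\ge2^{-j}$.

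Order these edges by increasing $g_k$, again breaking ties by index. All but $40V_j(h)$ of them have a representation as in Lemma A.1. (If there is only one cell, all edges are loops and $c=0$ works.) Declare the others exceptional.

*The stencil.* For an edge $k$ with representation $c$, define

$$\nu=(\mathbf 1_k-\mathbf 1_{k'})-\sum_ic_i(\mathbf 1_i-\mathbf 1_{i'}),$$

where the sum is over earlier edges. We check the requirements of Definition 1.

- Since $g_i\le g_k$, this is a combination of $g_k$-differences with total coefficient at most $1+\|c\|_1$.
- The identity $\iota_k=\sum_ic_i\iota_i$ says that $\nu$ sums to zero over each $h$-cell. Matching positive and negative entries within cells writes $\nu$ as a combination of $h$-differences, with total coefficient $\|\nu\|_1/2\le1+\|c\|_1$.
- We have $\nu_k=1$. Indeed, if an edge $i$ of this graph has $i'=k$, then $g_i=g_k$, $h_i=h_k$ and $k<i$, so $i$ is not an earlier edge.
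- Injectivity of $i\mapsto i'$ gives $\|\nu-\mathbf 1_k\|_2\le1+2\|c\|_2\le C_1$.

As $V_j(h)\le M$, we also have $1+\|c\|_1\le C_1(\log M)^{5/4}$. Hence the entries of $-\nu$ other than the $k$th form a stencil.

Summing the exceptional indices over all pairs of chains gives at most $41w\sum_hV_j(h)$. ∎

**Proof of Lemma A.4.** The distribution has heavy and light points. Each light point shares one cube with a heavy point and a cube of another shape with a second heavy point, and is the only link between the two.

*Parameters.* Let $R=\lfloor c_1\log n/\log\log n\rfloor$ with $0<c_1\le1$. Let $\mathcal T$ be a largest subset of $\{0,\dots,R-1\}^{2q}$ on which the sum of the coordinates is constant. Its size $T$ satisfies

$$R^{2q-1}/(2q)\le T\le(\log n)^{2q}.$$

We call its elements *types* and write $\tau=(a,b)$ with $a,b\in\{0,\dots,R-1\}^q$. Distinct types are incomparable. Put

$$G=(\log n)^{(q+1)/\beta_0},\qquad D=9TG,\qquad S=(q+1)R+1.$$

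Since $\log D=O(\log\log n)$, we can fix $c_1$ so that $D^{S+R+1}\le n^\varepsilon$ for large $n$.

*The points.* Let $\Gamma$ be the integers modulo $T+1$, and identify its non-zero elements with the types. Let $\sigma(i,\tau)\in\Gamma^R$ be the word with $\tau$ in position $i+1$ and zeros elsewhere. Put $\Omega=(\Gamma^R)^q$ and $V=|\Omega|\le n^\varepsilon$.

Each $\zeta\in\Omega$ gives two heavy points, $A_\zeta$ and $B_\zeta$. Give the $2V$ heavy points distinct names $[A_\zeta],[B_\zeta]\in\Gamma^{qR+1}$. Each pair $(\zeta,\tau)$ gives a light point, *attached* to $A_\zeta$ and $B_{\bar\zeta}$, where

$$\bar\zeta^1=\zeta^1-\sigma(b_1,\tau),\qquad\bar\zeta^l=\zeta^l+\sigma(a_l,\tau)\quad(l\ge2).$$

For fixed $\tau$ the map $\zeta\mapsto\bar\zeta$ is a bijection. So exactly one light point of each type is attached to each heavy point.

Every coordinate of a point is a word of length $S+R$, formed by concatenation:

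| Point | Coordinate $1$ | Coordinate $l\ge2$ |
|---|---|---|
| $A_\zeta$ | $\zeta^1,\ [A_\zeta],\ 0$ | $\zeta^l,\ [A_\zeta],\ 0$ |
| $B_\zeta$ | $\zeta^1,\ [B_\zeta],\ 0$ | $\zeta^l,\ [B_\zeta],\ 0$ |
| light $(\zeta,\tau)$ | $\zeta^1,\ [A_\zeta],\ \sigma(a_1,\tau)$ | $\bar\zeta^l,\ [B_{\bar\zeta}],\ \sigma(b_l,\tau)$ |

Read the letters as integers in $\{0,\dots,T\}$, and map a word $(z_i)$ to $n^{-1/2}\sum_iz_iD^{-i}$. Words that agree in their first $i$ letters have images within $2Tn^{-1/2}D^{-i-1}$. Words that do not have images at least $n^{-1/2}D^{-i}/2$ apart.

Let $F$ be the resulting set and $F_0$ its light points. Give each light point mass $\eta/(VT)$ and each heavy point mass $(1-\eta)/(2V)\ge1/(4V)$. Property (a) follows.

*Two partitions.* Fix $y\in F_0$ of type $\tau^*=(a^*,b^*)$, attached to $A^*$ and $B^*$. Set

$$k=(S+a_1^*,a_2^*,\dots,a_q^*),\qquad k'=(b_1^*,S+b_2^*,\dots,S+b_q^*).$$

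Call two points $k$-equivalent if, for each $l$, their $l$th words agree in the first $k_l$ letters.

Each $A_\zeta$ forms a $k$-class together with its attached light points that have $a\ge a^*$, and all other $k$-classes are singletons. To see this, note that the first coordinate reveals the name of the heavy point. For a light point this identifies $\zeta$, and the remaining information is the first $a_l^*$ letters of each $\sigma(a_l,\tau)$. These letters all vanish if $a\ge a^*$. Otherwise they reveal $\tau$, and hence the point.

In the same way, each $B_\zeta$ forms a $k'$-class with its attached light points that have $b\ge b^*$. All other $k'$-classes are singletons.

Let $U$ be the $k$-class of $A^*$; it contains $y$. Any other light point of $U$ has $a\ge a^*$ and $\tau\ne\tau^*$, so it cannot have $b\ge b^*$. Therefore

$$U\text{ is a }k\text{-class, and }U\setminus\{y\}\text{ is a union of }k'\text{-classes.} \tag{B.3}$$

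*Two smoothness classes.* The law of $X$ is carried by the disjoint boxes $z'+z+[-n^{-2},n^{-2}]^q$, where $z'$ is a value of $\xi'$ and $z\in F$. Define

$$h^l=3Tn^{-1/2}D^{-k_l-1}\in[n^{-1/2-\varepsilon},n^{-1/2}].$$

For large $n$, points in boxes with the same $z'$ and $k$-equivalent $z$ are within $h$ of each other. Points in any other two boxes differ by at least $Gh^l=n^{-1/2}D^{-k_l}/3$ in some coordinate $l$. Define $g$ from $k'$ in the same way.

Let $\theta=\Pr(\xi'=x')$ and

$$\delta=\sqrt{\frac{4V\log(1/\alpha)}{n\theta}}\in[n^{-1/2},n^{-1/2+2\varepsilon}],\qquad\Delta=\frac\delta2\sqrt{\frac T\eta}\le\min(1,G^{\beta_0}\delta).$$

Define $\beta,\beta'$ by $h=\delta^{1/\beta}$ and $g=\delta^{1/\beta'}$. Their components lie between $(1-4\varepsilon)/(1+2\varepsilon)\ge\beta_0$ and $1$.

The cube $C(x,h)$ contains the box of $(x',A^*)$, and $C(x,g)$ contains that of $(x',B^*)$. Each box has probability at least $\theta/(4V)$. Hence $r_n(x,\beta)\le\delta$ and $r_n(x,\beta')\le\delta$.

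*Two regression functions.* Let $m_1=\Delta$ on the boxes of $(x',z)$ with $z\in U$, and $m_1=0$ on all other boxes. Define $m_0$ likewise from $U\setminus\{y\}$.

By (B.3), points where $m_1$ takes different values have $\rho_\beta$-distance at least $G^{\beta_0}\delta\ge\Delta$. The same holds for $m_0$ and $\rho_{\beta'}$. A real Lipschitz function on a subset of a metric space extends with the same constant (McShane, 1934). After extension and truncation to $[0,\Delta]$, we have $m_1\in\mathcal H(\beta)$ and $m_0\in\mathcal H(\beta')$.

The only box on which they differ is the one containing $x$. Thus

$$m_1(x)-m_0(x)=\Delta,\qquad n\int(m_1-m_0)^2dP_X=\frac{n\Delta^2\theta\eta}{VT}=\log(1/\alpha).$$

By (A.1), $\Lambda_n(\widetilde m;x)\ge\Delta/(2\delta)=\frac14\sqrt{T/\eta}\ge cL_n/\sqrt\eta$. ∎

## C Proofs of lemmas and theorems

**Proof of Lemma 1.** For $\delta<r_n$, apply (A.1) to $m_0=0$ and $m_1=(\delta-\rho_\beta(x,\cdot))_+$. This gives the lower bound.

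If $r_n\ge1/8$, the zero estimator gives the upper bound. Otherwise take $\delta=2r_n$ and $p=P_X(C(x,\delta^{1/\beta}))$, so that $np\ge\delta^{-2}\log(1/\alpha)\ge16\log(1/\alpha)$. The cube contains at least $np/2$ observations, except with probability $e^{-np/8}\le\alpha^2$. The average of their responses then has error at most $\delta+2\sqrt{\log(4/\alpha)/(np)}\le4\delta$, except with further probability $\alpha/2$. ∎

**Proof of Theorem 1.**

*The exceptional set.* Let $\lambda$ be the least power of two with $\lambda\ge164Nw/\eta$. For $j\ge1$, let $\pi_j(x;h,g)$ be the probability that $M=\lambda2^j$ independent draws from $P_X$ admit an $(h,g)$-stencil at $x$.

Let $E_j$ consist of the points $x$ for which some pair $(h,g)\in H^2$ satisfies

$$p_h(x)\ge2^{-j},\qquad p_g(x)\ge2^{-j},\qquad\pi_j(x;h,g)<1/2.$$

Mark $x\in E_j$ with the first such pair in a fixed ordering. The existence of a stencil depends on finitely many Borel adjacency relations, so $E_j$ and the marks are measurable.

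We now use exchangeability, in the manner of Stone (1977). Draw $M+1$ independent points from $P_X$. Count those that lie in $E_j$ and have no stencil for their mark among the other $M$ points. The expected count is at least $(M+1)P_X(E_j)/2$, and Lemma A.3 bounds the count for every realization. By Lemma A.2, the set $E=\bigcup_jE_j$ satisfies

$$P_X(E)\le\frac{82w}{\lambda}\sum_{h\in H}\sum_j2^{-j}V_j(h)\le\frac{164Nw}{\lambda}\le\eta.$$

*The regressors.* Fix $x\notin E$, let $h$ attain the minimum in the theorem, and write $p=p_h(x)$. If $np<256\lambda\ell$, the claim follows from $|\widehat m-m|\le2$. Assume from now on that $np\ge256\lambda\ell$.

Chernoff's bounds show that, except with probability $Ne^{-np/8}$, we have $n_h\ge np/2$, while $n_g<np/2$ for every $g$ with $p_g(x)<p/8$.

Choose $j$ with $p/16<2^{-j}\le p/8$. The sample contains at least $np/(32\lambda)$ blocks of size $\lambda2^j$. If $p_g(x)\ge p/8$, these blocks independently admit an $(h,g)$-stencil with probability at least $1/2$, because $x\notin E_j$. By Hoeffding's inequality, $J_{hg}\ge np/(128\lambda)$ for all such $g$, except with probability $Ne^{-np/(256\lambda)}$.

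The two failure probabilities sum to at most $2Ne^{-\ell}\le\alpha/4$. Outside these events,

$$s_h\le C\sqrt{\lambda\ell/(np)}. \tag{C.1}$$

*The errors.* The weights of $\widehat m_g$ have squared Euclidean norm at most $1/(\kappa n_g)$. Those of $\widehat m_{gg'}$ have squared norm at most $C_1^2/J_{gg'}$. All weights depend only on the regressors, and there are at most $2N^2$ estimators. By Assumption 2, their noise terms are simultaneously bounded by $v_g$ and $v_{gg'}$, except with probability $4N^2e^{-\ell}=\alpha/2$.

*Selection.* Work outside all the failure events, and put $b=C_1(\log n)^{5/4}\omega(m,h)$. By (3) and (4),

$$\mathrm{crit}(h)\le s_h+\omega(m,h)+b.$$

Let $g=\widehat h$. Then $v_g\le s_g\le\mathrm{crit}(g)\le\mathrm{crit}(h)$. Whichever of $n_g,n_h$ is smaller, we also have $v_{gh}\le\max(s_g,s_h)\le\mathrm{crit}(h)$. Therefore

$$\begin{aligned}|\widehat m_g-m(x)|&\le|\widehat m_g-\widehat m_{gh}|+|\widehat m_{gh}-m(x)|\\&\le\big(\mathrm{crit}(g)-s_g+v_g+v_{gh}\big)+\big(b+v_{gh}\big)\\&\le3\,\mathrm{crit}(h)+b.\end{aligned}$$

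Truncation cannot increase the error. The result follows from (C.1) and $\lambda\le328Nw/\eta$. ∎

**Proof of Theorem 2.** (a) The lines in direction $(1,\dots,1)$ partition $\{0,\dots,R_k\}^q$ into $w\le q(R_k+1)^{q-1}$ chains. Since $N=(R_k+1)^q$ and $R_k\asymp\log n/\log\log n$, we have $Nw\le CL_n^2$. Also $\log(8N^2/\alpha)\le C\log(1/\alpha)$, because $\alpha\le1/\log n$.

Take $x$ outside the set of Theorem 1 and $\beta\in[\beta_0,1]^q$. The case $r_n(x,\beta)\ge1/2$ is immediate. Otherwise let $\delta=2r_n(x,\beta)\in[n^{-1/2},1]$. The grid contains a vector $h$ with

$$\delta^{1/\beta_l}\le h^l/4\le\varrho\,\delta^{1/\beta_l}\quad\text{for every }l.$$

Then $nP_X(C(x,h/4))\ge\delta^{-2}\log(1/\alpha)$, and $\omega(m,h)\le4\varrho\delta$ for $m\in\mathcal H(\beta)$. Theorem 1 gives

$$Q_n(\widehat m;x,\beta)\le C\{(\log n)^{11/8}+L_n/\sqrt\eta\}\,\delta.$$

For $q\ge2$, $(\log n)^{11/8}=o(L_n)$, which proves (a).

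(b) Apply Lemma A.4 with $\xi'=\xi''=0$. ∎

**Proof of Theorem 3.** (a) The grid (5) is the same for all $n$ with $e^{2^{k-1}}<n\le e^{2^k}$. Take $\eta_k=\psi(e^{2^{k-1}})^{-2}$. By Theorem 1, a single exceptional set of probability at most $\eta_k$ serves in Theorem 2(a) for all these $n$. Outside it, $\Lambda_n\le CL_n\psi(n)$. Monotonicity of $\psi$ and $I(\psi)<\infty$ give $\sum_k\eta_k<\infty$, so the Borel–Cantelli lemma applies.

(b) Take $\varepsilon$ from Lemma A.4 and an integer $J\ge1+2/\varepsilon$. Put $n_k=2^{J^k}$ for $k\ge k_0$, with $k_0$ large. Since $I(\psi)=\infty$, we have $\sum_k\psi(n_k)^{-2}=\infty$. Choose $\eta_k'\le1/2$ with

$$\sum_k\eta_k'=\infty,\qquad\eta_k'\psi(n_k)^2\to0,$$

and set $\eta_k=\max(\eta_k',1/\log n_k)$. Because $\sum_k1/\log n_k<\infty$, the sum of $\eta_k$ over the indices with $\eta_k=\eta_k'$ diverges.

Let $\xi_k$ be independent, with the distributions that Lemma A.4 gives for $(n_k,\eta_k)$. Let $P_X$ be the law of $X=\sum_k\xi_k\in[0,1]^q$. For each $k$ put

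$$\xi'=\sum_{i<k}\xi_i,\qquad\xi''=\sum_{i>k}\xi_i.$$

The conditions of Lemma A.4(b) hold at $n_k$:

- $\|\xi''\|_\infty\le2n_{k+1}^{-1/2}\le n_k^{-2}$.
- Two values of $\xi'$ whose terms first differ at $i$ are at least $n_i^{-1}-2n_{i+1}^{-1/2}\ge n_k^{-\varepsilon}$ apart.
- Every value of $\xi'$ has probability at least $\prod_{i<k}n_i^{-1}\ge n_k^{-\varepsilon}$.

By the second Borel–Cantelli lemma, almost surely $\xi_k$ lies in its set $F_0$ for infinitely many $k$ with $\eta_k=\eta_k'$. At the corresponding point $x$ and along these indices, every estimator satisfies

$$\frac{\Lambda_{n_k}(\widetilde m;x)}{L_{n_k}\psi(n_k)}\ge\frac{c}{\sqrt{\eta_k'}\,\psi(n_k)}\to\infty.$$

Finally, $X$ determines all the $\xi_k$, and their atoms have mass at most $1/2$, so $P_X$ has no mass points. For each $k$, its support is covered by at most $n_k^{1+\varepsilon}$ cubes of side $2n_k^{-2}$. Hence $P_X$ is singular. ∎
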